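\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Moderate deviations for Wigner matrices: an elementary proof]
{An elementary proof of moderate deviations for the eigenvalue counting
function of Wigner matrices with four GUE moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\"oring and Eichelsbacher proved a moderate deviation principle for the
number of eigenvalues in $[y,\infty)$, $-2<y<2$, of a Hermitian Wigner matrix
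whose entries have stretched exponential tails and match the GUE to order
four. We give a short proof of this theorem, in the whole range of speeds and
for both of its normalisations, from textbook facts. It does not use the Four
Moment Theorem, eigenvalue rigidity, the local semicircle law or
Plancherel--Rotach asymptotics.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{DE}, D\"oring and Eichelsbacher obtained a moderate deviation
principle (MDP) for the eigenvalue counting function of Wigner matrices that
share four moments with the Gaussian unitary ensemble (GUE). Their argument
passes from the counting function to individual eigenvalues and back, and it
rests on three substantial results. These are Gustavsson's estimates for the
GUE \cite{Gu}, which use strong asymptotics of Hermite polynomials, the Four
Moment Theorem of Tao and Vu \cite{TV}, and the rigidity theorem of Erd\H{o}s,
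Yau and Yin \cite{EYYr}, which enters through the work of Dallaporta and Vu
\cite{DV}. This note gives a proof that needs none of them.

A \emph{Hermitian Wigner matrix} $M_n$ is a random Hermitian $n\times n$
matrix whose entries on and above the diagonal are independent, centred and of
variance one. If the diagonal entries are standard real Gaussians and the
others are standard complex Gaussians, we have a GUE matrix, written $M_n'$.
Put $W_n=M_n/\sqrt n$ and $W_n'=M_n'/\sqrt n$. Let $N_I(W)$ be the number of
eigenvalues of $W$ in $I$. Throughout,
\[
I=[y,\infty),\qquad Y_n=N_I(W_n),\qquad Y_n'=N_I(W_n').
\]
We write $\varrho_{sc}$ for the semicircle law and also for its density
$\frac1{2\pi}\sqrt{(4-t^2)_+}$.

Let $a_n\ll b_n$ stand for $a_n/b_n\to0$. Real random variables $X_n$ satisfy
the \emph{MDP with speed $a_n^2$ and rate function $x^2/2$} if, for every Borel
set $B$,
\[
-\inf_{x\in B^\circ}\frac{x^2}2
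\le\liminf_{n\to\infty}\frac{\log P(X_n\in B)}{a_n^2}
\le\limsup_{n\to\infty}\frac{\log P(X_n\in B)}{a_n^2}
\le-\inf_{x\in\overline B}\frac{x^2}2 .
\]

For $y$ in the bulk $(-2,2)$, the fluctuations of $Y_n'$ are Gaussian of order
$\sqrt{\log n}$, see \cite{Gu}. This was extended to four matching moments in
\cite{DV}. The matching condition was later removed from the central limit
theorem \cite{BM,LS}, and Gaussian upper bounds for the tails of bulk
eigenvalues were obtained without it in \cite{BLZ}. Those works use rigidity
and Dyson Brownian motion. Here we keep the matching condition.

We begin with the Gaussian case. The statement is known (see \cite{Gu,DE} for
the form needed here), and we include a direct proof.

\begin{theorem}\label{gue}
Let $y\in(-2,2)$ be fixed. Then
\begin{equation}\label{asymp}
\E[Y_n']=n\varrho_{sc}(I)+O(1),\qquad \V(Y_n')=\frac1{2\pi^2}\log n+O(1).
\end{equation}
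If $m_n=n\varrho_{sc}(I)+O(1)$, $\sigma_n^2=\frac1{2\pi^2}\log n+O(1)$ and
$1\ll a_n\ll\sqrt{\log n}$, then $(Y_n'-m_n)/(a_n\sigma_n)$ satisfies the MDP
with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

Two complex random variables \emph{match to order $k$} if the mixed moments of
their real and imaginary parts agree up to total degree $k$. In \cite{DE} the
entries match those of the GUE to order $4$ and obey the following condition.

\medskip\noindent
\textbf{Tail-condition $(T)$.} The real and imaginary parts of each entry are
independent, and there are constants $C,C'$ such that each such part $\xi$
satisfies $P(|\xi|\ge t^C)\le e^{-t}$ for $t\ge C'$.

\medskip\noindent
We use only the following consequence of these two assumptions.

\medskip\noindent
\textbf{Moment-condition $(M)$.} For every $p\ge1$ we have
$\sup_{n,a,b}\E|(M_n)_{ab}|^p<\infty$. The entries match those of the GUE to
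order $4$ off the diagonal and to order $2$ on it.

\medskip
The next statement therefore contains the main theorem of \cite{DE}.

\begin{theorem}\label{main}
Let $M_n$ be a Hermitian Wigner matrix satisfying $(M)$, and let $y\in(-2,2)$
be fixed. Then \eqref{asymp} holds with $Y_n$ in place of $Y_n'$. Whenever
$1\ll a_n\ll\sqrt{\V(Y_n)}$, both
\[
Z_n=\frac{Y_n-\E[Y_n]}{a_n\sqrt{\V(Y_n)}}
\qquad\text{and}\qquad
\hat Z_n=\frac{Y_n-n\varrho_{sc}(I)}{a_n\sqrt{\frac1{2\pi^2}\log n}}
\]
satisfy the MDP with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

We compare $Y_n$ with $Y_n'$ directly, by replacing one entry at a time. Three
observations keep the proof short.
\begin{enumerate}
\item A Laplace transform separates the variables in the double integral for
$\V(Y_n')$. Only local averages of products of two Hermite functions remain,
and these can be read off from the differential equations.
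\item The indicator of $I$ lies between two explicit functions whose
derivatives are quadratic in the resolvent at one point. Smoothing errors then
need to be estimated for the GUE only. Since the replacement has a small
\emph{relative} error, it transfers the mean and the variance along with the
probabilities.
\item The replacement needs only an upper bound on the resolvent. Both roots
of the self-consistent equation $s^2+\zeta s+1=0$ are bounded, so we never have
to select a root or study the stability of the equation.
\end{enumerate}

The underlying methods are due to others. From \cite{DE} we take the passage
from a Bernoulli sum to the MDP, and the remark that errors $n^{-c}$ do not
matter at speed $a_n^2\ll\log n$. Our computation of $\E[Y_n']$ follows
G\"otze and Tikhomirov \cite{GT}; for the differential identities see also
\cite{HT}. Lindeberg's replacement method was applied to resolvents by
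Chatterjee \cite{Ch}, and the role of four moments was found in \cite{TV}. Its
use just below the eigenvalue spacing is the Green function comparison method
of \cite{EYYb}, applied to smoothed eigenvalue counts in \cite{EYYr,KY}. There
the input is the local semicircle law. The closest precedent for our relative
error bound is \cite{TVc}, where a multiplicative replacement estimate for
high moments gives concentration of $N_I$ on a polylogarithmic scale. The
induction on scales in Lemma~\ref{res} is a reduced form of the one used for
local laws in \cite{ESY} and \cite[Section~5]{BK}.

Apart from linear algebra and calculus, we use the determinantal description
of the GUE, the G\"artner--Ellis theorem and a moment inequality for quadratic
forms. Each is stated where it is needed. Section~2 proves Theorem~\ref{gue}
and Section~3 bounds the resolvent. Section~4 contains the comparison and the
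proof of Theorem~\ref{main}. We always assume that $n$ is large, and $C$
denotes constants independent of $n$.

\section{Moderate deviations for the GUE}

We recall some facts from \cite[Section~3.2]{AGZ}. Let
$\psi_k(x)=(\sqrt{2\pi}\,k!)^{-1/2}e^{x^2/4}(-\frac d{dx})^ke^{-x^2/2}$ be the
Hermite functions, and put
\[
u(t)=n^{1/4}\psi_n(\sqrt n\,t),\qquad v(t)=n^{1/4}\psi_{n-1}(\sqrt n\,t).
\]
Then $\int u^2=\int v^2=1$, $u'=n(v-tu/2)$ and $v'=n(tv/2-u)$. The eigenvalues
of $W_n'$ have joint intensities $\det(K(t_i,t_j))_{i,j}$, where
\[
K(s,t)=\frac{D(s,t)}{s-t},\qquad D(s,t)=u(s)v(t)-v(s)u(t),
\]
and $K$ is the kernel of an orthogonal projection of rank $n$. As a
consequence, $Y_n'$ is distributed as a sum of $n$ independent Bernoulli
variables \cite[Corollary~4.2.24]{AGZ}.

The equations for $u$ and $v$ give $K(t,t)=nR(t)$ with $R=u^2+v^2-tuv$, and
\begin{equation}\label{ode}
R'=-uv,\qquad (uv)'=n(v^2-u^2),\qquad (v^2-u^2)'=n\bigl(tR+(4-t^2)R'\bigr).
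\end{equation}
In particular $R(t)=\int_t^\infty uv\le1$, so that
\begin{equation}\label{Kbound}
K(s,t)^2\le K(s,s)K(t,t)\le n^2\qquad(s,t\in\R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{gue}]
Fix $J=[-b,b]$ with $|y|<b<2$. Since $(1-|t|/2)(u^2+v^2)\le R\le1$, the
functions $u$ and $v$ are bounded on $J$, uniformly in $n$.

\emph{The expectation.} The last identity in \eqref{ode} says that
\[
\Bigl(\frac{R}{\sqrt{4-t^2}}\Bigr)'=\frac{(v^2-u^2)'}{n(4-t^2)^{3/2}} .
\]
After one integration by parts, the integral of the right side from $0$ to any
point of $J$ is $O(1/n)$. With $m=\lfloor n/2\rfloor$, Stirling's formula gives
$R(0)=\sqrt{n/(2\pi)}\,4^{-m}\binom{2m}{m}=1/\pi+O(1/n)$. Hence
\begin{equation}\label{density}
R=\varrho_{sc}+O(1/n)\quad\text{uniformly on }J.
\end{equation}
As $R$ is an even probability density,
$\E[Y_n']=n/2-n\int_0^yR=n\varrho_{sc}(I)+O(1)$.

\emph{The variance.} Put $\omega=1/(\pi\sqrt{4-y^2})$. Then
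$-\varrho_{sc}'(y)=y\omega/2$ and $\varrho_{sc}(y)+y^2\omega/2=2\omega$. We
claim that, uniformly in $r\in\R$,
\begin{equation}\label{average}
\int_y^{y+r}(u^2,\,v^2,\,uv)\,dt=r\,(\omega,\,\omega,\,y\omega/2)+O(r^2+1/n).
\end{equation}
If $y+r\in J$, this follows from \eqref{density} on integrating, in turn,
\[
uv=-R',\qquad u^2+v^2=R+y\,uv+O(|t-y|),\qquad v^2-u^2=(uv)'/n .
\]
Otherwise $|r|\ge b-|y|$, and the claim holds because the three integrals are
at most $1$ in modulus. For $q>0$ write
$\langle w\rangle_\pm=\int_0^\infty qe^{-qr}w(y\pm r)\,dr$. Integration by
parts turns \eqref{average} into
\begin{equation}\label{laplace}
\bigl(\langle u^2\rangle_\pm,\langle v^2\rangle_\pm,\langle uv\rangle_\pm\bigr)
=(\omega,\,\omega,\,y\omega/2)+O(1/q+q/n).
\end{equation}
Since $K$ is a projection, and $(t-s)^{-2}=\int_0^\infty qe^{-q(t-s)}dq$ for
$s<t$,
\[
\V(Y_n')=\iint_{s<y<t}K(s,t)^2\,ds\,dt=\int_0^\infty L(q)\,\frac{dq}q,
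\]
where
\begin{align*}
L(q)&=q^2\iint_{s<y<t}e^{-q(t-s)}D(s,t)^2\,ds\,dt\\
&=\langle u^2\rangle_-\langle v^2\rangle_+
+\langle v^2\rangle_-\langle u^2\rangle_+
-2\langle uv\rangle_-\langle uv\rangle_+ .
\end{align*}
From $\iint_{\R^2}D^2\le2$ we get $L(q)\le2q^2$. From \eqref{Kbound} we get
$L(q)\le q^2n^2\int_0^\infty r^3e^{-qr}dr=6n^2/q^2$. So the ranges $q<1$ and
$q>n$ contribute $O(1)$. For $1\le q\le n$, \eqref{laplace} gives
\[
L(q)=2\omega^2(1-y^2/4)+O(1/q+q/n)=\frac1{2\pi^2}+O(1/q+q/n).
\]
Integrating against $dq/q$ proves \eqref{asymp}.

\emph{The MDP.} The cumulant generating function of a Bernoulli variable with
parameter $p$ has second derivative
$p(1-p)e^t/(1-p+pe^t)^2=p(1-p)e^{O(|t|)}$, uniformly in $p$. Summing, we find
\[
\log\E\,e^{t(Y_n'-m_n)}
=t\,(\E[Y_n']-m_n)+\tfrac12t^2\,\V(Y_n')\,e^{O(|t|)} .
\]
Fix $\theta\in\R$ and take $t=\theta a_n/\sigma_n$, which tends to $0$. For
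$X_n'=(Y_n'-m_n)/(a_n\sigma_n)$ we obtain
$a_n^{-2}\log\E\exp(\theta a_n^2X_n')\to\theta^2/2$. By the G\"artner--Ellis
theorem \cite[Theorem~2.3.6]{DZ}, this convergence for all real $\theta$
implies the MDP.
\end{proof}

\section{A bound for the resolvent}

For the rest of the paper, fix $y\in(-2,2)$ and set
\[
\eps=\tfrac1{50},\qquad \eta=n^{-1-\eps},\qquad z=y+i\eta,\qquad
\Gamma(H)=\max_{a,b}\bigl|\bigl((H-z)^{-1}\bigr)_{ab}\bigr| .
\]
An event holds \emph{with overwhelming probability} if its complement has
probability $O(n^{-A})$ for every $A$, with a constant that depends only on
$A$ and the moment bounds in $(M)$.

\begin{lemma}\label{res}
If $\sqrt n\,H$ is a Hermitian Wigner matrix satisfying $(M)$, then
$\Gamma(H)\le n^{3\eps}$ with overwhelming probability.
\end{lemma}

We use the following standard inequality \cite[Lemma~B.26]{BS}. Let $\xi$ be a
vector of independent centred complex variables of variance one, and let $B$
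be a deterministic matrix. For $p\ge2$,
\begin{equation}\label{quad}
\E|\xi^*B\xi-\tr B|^p\le C_p(\tr BB^*)^{p/2},
\end{equation}
where $C_p$ depends only on $p$ and on a bound for the $2p$-th moments of the
coordinates.

\begin{proof}[Proof of Lemma~\ref{res}]
For $0<\tau\le1$ put $\zeta=y+i\tau$, $G=(H-\zeta)^{-1}$, $s=\frac1n\tr G$ and
$d(\tau)=\max_a|G_{aa}|$. The identity $GG^*=G^*G=(G-G^*)/(2i\tau)$ and the
Cauchy--Schwarz inequality give
\begin{equation}\label{ward}
|(G_1G_2)_{ab}|\le\tau^{-1}\sqrt{|G_{aa}|\,|G_{bb}|}
\qquad\text{for }G_1,G_2\in\{G,G^*\}.
\end{equation}
As $\partial_\tau G=iG^2$, we have $|\partial_\tau G_{aa}|\le|G_{aa}|/\tau$.
Hence $\tau d(\tau)$ is nondecreasing.

Let $G^{(a)}$ be the resolvent at $\zeta$ of the matrix $H^{(a)}$ obtained by
deleting row and column $a$. Let $\xi$ be column $a$ of $\sqrt n\,H$ without
its diagonal entry. Schur's formula reads
\begin{equation}\label{schur}
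1+(\zeta+s)G_{aa}=e_aG_{aa},\qquad
e_a=H_{aa}-\frac{\xi^*G^{(a)}\xi-\tr G^{(a)}}n+\frac{\tr G-\tr G^{(a)}}n .
\end{equation}
Taking the logarithmic derivative of
$G_{aa}=\det(H^{(a)}-\zeta)/\det(H-\zeta)$ shows that
$|\tr G-\tr G^{(a)}|=|(G^2)_{aa}/G_{aa}|\le1/\tau$. So for
$\tau\ge n^{\eps-1}$ the last term of $e_a$ is at most $n^{-\eps}$ in modulus,
and
\[
\frac{\tr G^{(a)}G^{(a)*}}{n^2}=\frac{\Im\tr G^{(a)}}{n^2\tau}
\le n^{-\eps}\bigl(1+d(\tau)\bigr).
\]
Apply \eqref{quad} conditionally on $H^{(a)}$, and use the moment bounds for
$H_{aa}$. By Markov's inequality and a union bound, with overwhelming
probability
\[
|e_a|\le n^{-\eps/4}\sqrt{1+d(\tau)}
\quad\text{for all $a$ and all }\tau=2^{-l}\in[n^{\eps-1},1].
\]

On this event we show by induction that $d(\tau)\le4$ for all these dyadic
$\tau$. Clearly $d(1)\le1$. If $d(2\tau)\le4$, then $|s|\le d(\tau)\le8$.
Thus \eqref{schur} and its average over $a$ give
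\[
1+(\zeta+s)G_{aa}=O(n^{-\eps/4}),\qquad 1+(\zeta+s)s=O(n^{-\eps/4}),
\]
with absolute constants. The second relation implies $|s|(|s|-\sqrt5)\le2$,
and so $|s|\le3$. Multiply the first relation by $s$, multiply the second by
$G_{aa}$, and subtract. This gives $s-G_{aa}=O(n^{-\eps/4})$, and so
$d(\tau)\le4$.

By the monotonicity of $\tau d(\tau)$, we now have $d(\tau)\le8n^{2\eps}$ for
all $\tau\in[\eta,1]$. Integrating $\partial_\tau G=iG^2$ and using
\eqref{ward}, we conclude that
\[
\Gamma(H)\le1+\int_\eta^1\frac{8n^{2\eps}}{\tau}\,d\tau\le n^{3\eps}.\qedhere
\]
\end{proof}

\section{Universality of the moderate deviations}

One estimate compares the probabilities, the means and the variances of $Y_n$
and $Y_n'$.

\begin{proposition}\label{compare}
Let $M_n$ satisfy $(M)$. Let $F:\R\to[0,\infty)$ be a fixed smooth monotone
function whose derivatives of orders $2,\dots,5$ are bounded. Then, uniformly
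in $k\in[0,n]$,
\[
\bigl|\E F(Y_n-k)-\E F(Y_n'-k)\bigr|\le Cn^{-1/100}\bigl(1+\E F(Y_n'-k)\bigr).
\]
\end{proposition}

\begin{proof}
Since $0\le F(x+r)\le F(x)+F'(x)r+Cr^2$ for all $r$, we have
$|F'|\le C\sqrt F$. In particular $|F^{(j)}|\le C(1+F)$ for $1\le j\le5$.

\emph{Step 1: two smooth bounds.} Define
\[
h(x)=\frac{\eta^2}{(x-y)^2+\eta^2},\qquad
g(x)=\frac2{\pi\eta}\int_{-\infty}^xh^2,\qquad f_\pm=g\pm h .
\]
We have $\int_\R h^2=\int_y^\infty h=\pi\eta/2$, and $h$ is a decreasing
function of $|x-y|$. Hence
\[
|g(x)-1_I(x)|=\frac2{\pi\eta}\int_{y+|x-y|}^\infty h^2\le h(x).
\]
Therefore $f_-\le1_I\le f_+$ and $|f_\pm-1_I|\le2h$. For Hermitian $H$ put
\[
\Phi_\pm(H)=1+F\bigl(\tr f_\pm(H)-k\bigr),
\]
so that $1\le\Phi_\pm\le Cn^2$. As $F$ is monotone, $1+\E F(Y_n-k)$ lies
between $\E\Phi_-(W_n)$ and $\E\Phi_+(W_n)$. Fix either sign and drop it from
the notation. It suffices to prove
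\begin{align}
\E\Phi(W_n')&=\bigl(1+O(n^{-1/100})\bigr)\bigl(1+\E F(Y_n'-k)\bigr),
\label{smooth}\\
\E\Phi(W_n)&=\bigl(1+O(n^{-1/10})\bigr)\,\E\Phi(W_n').\label{swap}
\end{align}

\emph{Step 2: the smoothing error for the GUE.} Let $U=\tr h(W_n')$. By
\eqref{Kbound}, the first two joint intensities are at most $n$ and $n^2$. So
\[
\E U^2\le n\int h^2+\Bigl(n\int h\Bigr)^2\le Cn^{-\eps}.
\]
Since $|\tr f(W_n')-Y_n'|\le2U$, Taylor's formula gives
\[
|\Phi(W_n')-1-F(Y_n'-k)|\le C\Bigl(U\sqrt{F(Y_n'-k)}+U^2\Bigr).
\]
The Cauchy--Schwarz inequality now yields \eqref{smooth}.

\emph{Step 3: derivatives in one entry.} Let $Q$ and $V$ be Hermitian, with
$V$ vanishing outside the positions $(a,b)$ and $(b,a)$. Put
$G=(Q+tV-z)^{-1}$. As $h(x)=\eta\Im(x-z)^{-1}$,
\[
f_\pm'(x)=\frac{2\eta}\pi\Bigl(\Im\frac1{x-z}\Bigr)^2
\mp\eta\,\Im\frac1{(x-z)^2}.
\]
So $\partial_t\tr f(Q+tV)=\tr\bigl(Vf'(Q+tV)\bigr)$ is a fixed linear
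combination of the terms $\tr(V\eta G_1G_2)$ with $G_1,G_2\in\{G,G^*\}$. Each
further derivative replaces one factor $G_i$ by $-G_iVG_i$. The $j$-th
derivative is thus a fixed linear combination of traces
$\tr(VB_1\cdots VB_j)$, in which each $B_l$ is $G$, $G^*$ or $\eta G_1G_2$. By
\eqref{ward}, all entries of $B_l$ are bounded by $\Gamma(Q+tV)$. Written out
in entries, each trace has at most $2^j$ nonzero terms. The chain rule and
$|F^{(j)}|\le C(1+F)$ therefore give
\begin{equation}\label{deriv}
\bigl|\partial_t^j\Phi(Q+tV)\bigr|
\le C\bigl(|V_{ab}|\,\Gamma(Q+tV)\bigr)^j\,\Phi(Q+tV),\qquad1\le j\le5 .
\end{equation}

\emph{Step 4: replacement.} Take $W_n$ and $W_n'$ independent. Turn $W_n'$
into $W_n$ by replacing the entries at $(a,b)$ and $(b,a)$, one pair $a\le b$
at a time. After multiplication by $\sqrt n$, all intermediate matrices
satisfy $(M)$ with common moment bounds. A single step changes $H=Q+V$ into
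$\tilde H=Q+\tilde V$. Here $V$ and $\tilde V$ carry the old and the new
entries and are independent of $Q$. Let $\ell=4$ if $a<b$ and $\ell=2$ if
$a=b$. The Taylor polynomial
\[
T(V)=\sum_{j=0}^{\ell}\frac1{j!}\,\partial_t^j\Phi(Q+tV)\Big|_{t=0}
\]
has degree at most $\ell$ in $\Re V_{ab}$ and $\Im V_{ab}$, and its
coefficients depend only on $Q$. The matching condition gives
$\E T(V)=\E T(\tilde V)$. Hence
\[
\E\Phi(\tilde H)-\E\Phi(H)=\E\Delta,\qquad
\Delta=\bigl(\Phi(\tilde H)-T(\tilde V)\bigr)-\bigl(\Phi(H)-T(V)\bigr).
\]

By Lemma~\ref{res} and $(M)$, the event
\[
\Omega=\bigl\{\Gamma(H)\le n^{3\eps},\ |V_{ab}|\le n^{\eps-1/2},\
|\tilde V_{ab}|\le n^{\eps-1/2}\bigr\}
\]
holds with overwhelming probability. Put $\kappa=n^{4\eps-1/2}$, and let $H_1$
lie on one of the segments $[Q,H]$ and $[Q,\tilde H]$. On $\Omega$, the
resolvent identity gives $\Gamma(H_1)\le\Gamma(H)+4\kappa\,\Gamma(H_1)$, and so
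$\Gamma(H_1)\le2n^{3\eps}$. Thus \eqref{deriv} becomes
$|\partial_t^j\Phi|\le C\kappa^j\Phi$ along both segments. The case $j=1$ shows
that $\log\Phi$ varies by $O(\kappa)$ along them, so $\Phi(H_1)\le2\Phi(H)$.
The case $j=\ell+1$ and Taylor's theorem then give
\[
|\Delta|\le C\kappa^{\ell+1}\Phi(H)\quad\text{on }\Omega .
\]

For the complement, use \eqref{deriv} with the deterministic bounds
$\Gamma\le1/\eta$ and $\Phi\le Cn^2$. They give $\E\Delta^2\le n^C$, so
$\E[|\Delta|1_{\Omega^c}]=O(n^{-3})$ by the Cauchy--Schwarz inequality. Since
$\Phi\ge1$ and $\kappa^{\ell+1}\ge n^{-3}$, we arrive at
\[
\E\Phi(\tilde H)=\bigl(1+O(\kappa^{\ell+1})\bigr)\,\E\Phi(H),
\]
uniformly over all steps. We multiply these relations. As
$n^2\kappa^5+n\kappa^3=O(n^{-1/10})$, this proves \eqref{swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$
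and $1$ on $[1,\infty)$. For integer $k$ we have
$\chi(Y_n-k)=1_{\{Y_n>k\}}$, and likewise for $Y_n'$. So
Proposition~\ref{compare} with $F=\chi$ gives
\begin{equation}\label{kolm}
|P(Y_n\in B)-P(Y_n'\in B)|\le Cn^{-1/100}
\quad\text{for all intervals }B\subset\R .
\end{equation}

Next let $k=\lfloor\E[Y_n']\rfloor$ and $F_p(x)=x^p\chi(x)$ for $p=1,2$. On the
integers, $x^p=F_p(x)+(-1)^pF_p(-x)$ and $F_p(\pm x)\le x^2$. Moreover
$\E(Y_n'-k)^2=O(\log n)$ by \eqref{asymp}. Proposition~\ref{compare}, applied
to the functions $F_p(\pm x)$, therefore gives
\[
\E(Y_n-k)^p=\E(Y_n'-k)^p+O(n^{-1/100}\log n),\qquad p=1,2 .
\]
As $0\le\E[Y_n']-k<1$, it follows that $\E[Y_n]=\E[Y_n']+o(1)$ and
$\V(Y_n)=\V(Y_n')+o(1)$. So \eqref{asymp} holds for $Y_n$, and the assumption
on $a_n$ means that $1\ll a_n\ll\sqrt{\log n}$.

Both $Z_n$ and $\hat Z_n$ now have the form $X_n=(Y_n-m_n)/(a_n\sigma_n)$ with
$m_n$ and $\sigma_n$ as in Theorem~\ref{gue}. By that theorem,
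$(Y_n'-m_n)/(a_n\sigma_n)$ satisfies the MDP. Since
$a_n^{-2}\log(n^{-1/100})\to-\infty$, estimate \eqref{kolm} transfers to $X_n$
the lower bound for open intervals and the upper bound for closed half-lines.
The lower bound for open sets follows, because they are unions of open
intervals. The upper bound is trivial for closed sets containing $0$. Any
other nonempty closed set has distance $r>0$ from $0$ and lies in
$(-\infty,-r]\cup[r,\infty)$, which gives the required bound $-r^2/2$.
\end{proof}

\end{document}
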